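# Attraction and Repulsion without Linearization: A Short Proof of the Aggregate Regimes of Signed Off-Policy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained repeatedly on fixed data is pulled toward actions with positive advantage and pushed away from actions with negative advantage. The main theorem of Huo et al. (2026) classifies the outcome for exponential-family policies: an attainable target is stable when positive mass dominates, the policy drifts at balance, and no equilibrium is stable when negative mass dominates. Their proof linearizes the dynamics regime by regime. We prove the whole theorem, with the same step-size threshold, by following one scalar, the squared distance to the equilibrium. Its rate of change is a Jeffreys divergence times twice the excess of negative over positive mass, so its sign is explicit. One application of Cauchy–Schwarz carries the argument to discrete time. The proof uses no Hessian, Jacobian, or stability theorem. We also give short proofs of two companion results, on escape under negative dominance and on boundedness under tapering.

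## 1 Introduction

Off-policy learning from signed feedback sets two forces against each other. Positive samples attract the policy and negative samples repel it, and both keep acting for as long as the data are reused. Huo et al. (2026, Theorem 4.3) showed that stability is decided by comparing the total positive advantage mass $p$ with the total negative mass $q$. Their theorem holds for every regular minimal exponential family, in continuous and discrete time, and it motivates their algorithm DRPO.

The original proof takes two facts from the theory of exponential families: the log-partition function has a positive definite Hessian, and its gradient is injective. It then computes the Jacobians of the flow and of the discrete update in each of three noncritical cases. Finally, it passes from their spectra to the nonlinear dynamics. That step rests on four linearization theorems, covering stability and instability for both flows and maps. Can the regimes be read directly from the nonlinear dynamics?

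They can. Any two trajectories $\xi(t),\zeta(t)$ of the actor flow satisfy

$$
\frac{d}{dt}\|\xi-\zeta\|^2=2(q-p)\int(\pi_\xi-\pi_\zeta)(\log\pi_\xi-\log\pi_\zeta). \tag{1}
$$

The integrand is nonnegative because the logarithm is increasing. Distances therefore shrink when $p>q$, stay fixed when $p=q$, and grow when $p<q$. The same integral shows that the equilibrium is unique for $p\ne q$, and it bounds the overshoot of a discrete step.

The paper makes two contributions: **(1)** a self-contained proof of the aggregate theorem, in which one distance calculation replaces the two quoted facts, the six Jacobians, and the four linearization theorems; and **(2)** short proofs of two companion theorems, one strengthened from a subsequence to a full limit and the other freed from a topological existence theorem. The main proof does not depend on the second contribution.

## 2 Related Work

**Regimes of signed off-policy learning.** The theorems reproved here are due to Huo et al. (2026). Their Appendix A.7 is the only earlier proof of the aggregate theorem that we know in this generality. For tabular softmax policies, Arnal et al. (2025) had found the corresponding three-way transition as a function of the reward baseline. They also describe limit policies on the boundary of the simplex, which we do not. Wang et al. (2026) study softmax policies with nonnegative mean rewards and periodically refreshed data. Le Roux et al. (2025) observed that a tapered update is the gradient of an objective bounded above, and we borrow that idea in Section 5.

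**Divergences and distance arguments.** Our ingredients are classical. The integral in (1) is the divergence of Jeffreys (1946), and its inner-product form in exponential families is standard (Kullback, 1959). Tracking the squared distance to a solution is a textbook way to analyze gradient descent (Nesterov, 2004), where the overshoot is controlled by cocoercivity (Baillon and Haddad, 1977). We obtain the cocoercivity we need from the inequality between logarithmic and arithmetic means (Carlson, 1972), with a Cauchy–Schwarz step in the manner of Chapman and Robbins (1951). We prove each of these ingredients where it is used. Our contribution is to combine them into one argument for both signs of $p-q$ and both kinds of dynamics.

## 3 Problem Setup

### 3.1 Exponential-Family Policies

Fix a context. The policy has density

$$
\pi_\xi(a)=h(a)\exp\{\langle\xi,T(a)\rangle-\psi(\xi)\},\qquad \xi\in\mathcal H\subseteq\mathbb R^d,\quad d\ge1.
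$$

Integrals over actions are taken with respect to the base measure on $\{h>0\}$. As in Huo et al., the family is *regular*, meaning that the natural parameter space $\mathcal H$ is open. It is also *minimal*, meaning that $\langle v,T\rangle$ is almost everywhere constant only for $v=0$.

We use one background fact about such families. On $\mathcal H$, the normalizer $\int he^{\langle\xi,T\rangle}$ may be differentiated under the integral sign any number of times (Brown, 1986, Theorem 2.2). Thus the moments of $T$ are finite and smooth in $\xi$, and

$$
m(\xi):=\mathbb E_\xi[T]=\nabla\psi(\xi).
$$

Write $\mathcal M=m(\mathcal H)$ for the set of attainable means.

### 3.2 Signed Actor Dynamics

Let $\nu$ be the fixed data distribution and $\widehat A=\widehat A^+-\widehat A^-$ the fixed advantage, with $\widehat A$ and $\widehat AT$ integrable. Put

$$
p=\mathbb E_\nu[\widehat A^+],\qquad q=\mathbb E_\nu[\widehat A^-],\qquad
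p\,m_+=\mathbb E_\nu[\widehat A^+T],\qquad q\,m_-=\mathbb E_\nu[\widehat A^-T].
$$

A moment $m_\pm$ whose mass is zero may be chosen arbitrarily. Let $\kappa=p-q$ and, when $p>0$, let $\rho=q/p$. Since $\nabla\log\pi_\xi=T-m(\xi)$, the actor field is

$$
F(\xi)=\mathbb E_\nu[\widehat A\,\nabla\log\pi_\xi]=p\,m_+-q\,m_--\kappa\,m(\xi). \tag{2}
$$

We study the *flow* $\dot\xi=F(\xi)$ and the *update* $\xi_{t+1}=\xi_t+\alpha F(\xi_t)$ with $\alpha>0$. Trajectories are followed for as long as they remain in $\mathcal H$. Since $F$ is smooth, a flow trajectory confined to a compact subset of $\mathcal H$ exists for all forward time.

An *equilibrium* is a zero of $F$ in $\mathcal H$. It is *stable* if trajectories that start sufficiently near it remain in any prescribed neighborhood, and *unstable* otherwise. It is *locally asymptotically stable* if it is stable and all sufficiently nearby trajectories converge to it.

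## 4 Distance Dynamics of Signed Policy Updates

We first compare two policies at fixed parameters. We then apply the comparison along trajectories to obtain the regimes, and specialize to Gaussian and categorical policies.

### 4.1 Policy Divergence and Update Strength

For $\xi,\zeta\in\mathcal H$, the Jeffreys divergence is

$$
J(\xi,\zeta)=\int(\pi_\xi-\pi_\zeta)\log\frac{\pi_\xi}{\pi_\zeta}.
$$

**Lemma 4.1 (Direction and size of a mean difference).** For all $\xi,\zeta\in\mathcal H$,

$$
\langle\xi-\zeta,\;m(\xi)-m(\zeta)\rangle=J(\xi,\zeta), \tag{3}
$$

and this quantity is positive unless $\xi=\zeta$. If $B\subset\mathcal H$ is a closed ball centered at $\zeta$, then for every $\xi\in B$,

$$
\|m(\xi)-m(\zeta)\|^2\le L_B\,J(\xi,\zeta),
\qquad
L_B:=\max_{\eta\in B,\ \|u\|=1}\mathbb E_\eta\big[\langle u,T-m(\zeta)\rangle^2\big]. \tag{4}
$$

The proof is in Appendix A.1. Equations (2) and (3) give (1). Inequality (4) is needed only for the discrete update with $p>q$.

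### 4.2 Aggregate Equilibria

For $\rho\ne1$, define the signed target

$$
m^\star=\frac{p\,m_+-q\,m_-}{p-q}=m_++\frac{\rho}{1-\rho}\,(m_+-m_-). \tag{5}
$$

At $\rho=0$ it equals $m_+$.

**Theorem 4.2 (Aggregate regimes; Huo et al., Theorem 4.3).** Let $p>0$.

**Positive-only and positive-dominant regimes ($0\le\rho<1$).** If $m^\star\notin\mathcal M$, there is no equilibrium. If $m^\star\in\mathcal M$, and in particular if it is an interior point, there is exactly one equilibrium $\xi^\star$, and $m(\xi^\star)=m^\star$. It is locally asymptotically stable for the flow, and also for the update whenever

$$
0<\alpha<\frac{2}{(p-q)\lambda^\star},
\qquad
\lambda^\star:=\max_{\|u\|=1}\operatorname{Var}_{\xi^\star}\langle u,T\rangle. \tag{6}
$$

For fixed $m_+\ne m_-$, the displacement $\|m^\star-m_+\|$ tends to infinity as $\rho\uparrow1$.

**Critical regime ($\rho=1$).** If $m_+\ne m_-$, there is no equilibrium, and every trajectory drifts linearly in the direction $m_+-m_-$. If $m_+=m_-$, all points are equilibria and none is asymptotically stable.

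**Negative-dominant regime ($\rho>1$).** There is at most one equilibrium. If it exists, it is unstable for the flow and for the update with any $\alpha>0$. In fact, every other trajectory that starts in a closed ball $B\subset\mathcal H$ centered at it leaves $B$. In particular, no equilibrium is locally asymptotically stable.

The proof is in Appendix A.2. Since $\lambda^\star$ is the largest eigenvalue of $\nabla^2\psi(\xi^\star)$, condition (6) is exactly the threshold that Huo et al. obtain by linearization.

The distance calculation also explains why only attraction needs a small step. A discrete step adds the nonnegative term $\alpha^2\|F\|^2$ to the squared distance. This term can defeat attraction, but it can only reinforce repulsion.

### 4.3 Gaussian and Categorical Escape

Identity (3) holds on the whole parameter space, so it also describes trajectories far from any equilibrium.

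**Corollary 4.3 (Escape under negative dominance; cf. Huo et al., Theorem 4.4).** Let $q>p\ge0$, and consider the flow or the update with any $\alpha>0$.

**Gaussian policy.** For $\pi_\mu=\mathcal N(\mu,\Sigma)$ with fixed $\Sigma\succ0$, the dynamics in $\mu$ have exactly one equilibrium, and it repels. Along every other trajectory, $\|\mu\|\to\infty$ and $\|\nabla_\mu\log\pi_\mu(a)\|\to\infty$ for each fixed $a$.

**Categorical policy.** For $\pi_z=\operatorname{softmax}(z)$ on $K\ge2$ actions with $\mathbf 1^\top z=0$, there is at most one equilibrium, and it repels if it exists. Along every nonstationary trajectory, $\|z\|\to\infty$ and $\min_a\pi_z(a)\to0$. For all $z$ and $a$, the score satisfies $\|\nabla_z\log\pi_z(a)\|^2\le2(1-\pi_z(a))^2\le2$.

The proof is in Appendix A.3. Huo et al. state the approach to the simplex boundary along a subsequence. Here it holds along the whole trajectory.

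## 5 Closed-Loop Guarantees under Tapering

DRPO counters escape by down-weighting remote negative samples. Consider a Gaussian policy with fixed $\Sigma\succ0$, positive mass $p>0$, and advantage-weighted mean positive action $a_+$. Let $a_i$ be finitely many negative actions with masses $q_i\ge0$. For $\lambda,c>0$ and thresholds $\tau_i$, put

$$
D_i(\mu)=-\log\pi_\mu(a_i),\qquad \omega_i(D)=e^{-\lambda[(D-\tau_i)/c]_+}.
$$

The tapered field is

$$
F_\omega(\mu)=-p\,\Sigma^{-1}(\mu-a_+)+N(\mu),\qquad
N(\mu)=\sum_iq_i\,\omega_i(D_i(\mu))\,\Sigma^{-1}(\mu-a_i).
$$

**Theorem 5.1 (Boundedness under tapering; Huo et al., Theorem 5.3).** Let $\gamma=p\,\lambda_{\min}(\Sigma^{-1})$. Then $R^*=\sup_\mu\|N(\mu)\|/\gamma$ is finite, every solution of $\dot\mu=F_\omega(\mu)$ satisfies $\limsup_{t\to\infty}\|\mu(t)-a_+\|\le R^*$, and $F_\omega$ has a zero. Near any point where $D_i<\tau_i$ for all $i$, the tapered and untapered fields coincide, and hence so do their linearizations.

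The proof is in Appendix A.4. Huo et al. obtain the zero from the Poincaré–Bohl theorem. We obtain it by minimizing a potential.

## 6 Conclusion

The aggregate regimes follow from the monotonicity of the logarithm. It makes the Jeffreys divergence positive, and the sign of $p-q$ then decides whether distances contract, stay fixed, or expand. The argument recovers the full theorem and its step-size threshold. It does not supply the local exponential rates available from linearization, which the theorem does not assert. Like the original result, it concerns fixed data, fixed advantages, and the output coordinates of a single context.

## A Proofs

**Proof map.** Sections A.1 and A.2 are the complete proof of the main theorem. Sections A.3 and A.4 prove the companion results.

### A.1 Proof of Lemma 4.1

We have $\log(\pi_\xi/\pi_\zeta)=\langle\xi-\zeta,T\rangle+\text{const}$. Integrating against $\pi_\xi-\pi_\zeta$, which has total mass zero, gives (3). The integrand of $J$ is positive wherever $\pi_\xi\ne\pi_\zeta$ and zero elsewhere. So $J\ge0$, and $J=0$ makes $\langle\xi-\zeta,T\rangle$ almost everywhere constant, which forces $\xi=\zeta$ by minimality.

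For $x,y>0$ we have $\frac{x-y}{x+y}=\tanh\big(\frac12\log\frac xy\big)$. Since $|\tanh s|\le|s|$,

$$
\frac{(x-y)^2}{(x+y)/2}\le(x-y)\log\frac xy.
$$

Let $\bar\pi=(\pi_\xi+\pi_\zeta)/2$, and let $f=\langle u,T-m(\zeta)\rangle$ for a unit vector $u$. By Cauchy–Schwarz and the last inequality,

$$
\langle u,m(\xi)-m(\zeta)\rangle^2
=\Big(\int f\,(\pi_\xi-\pi_\zeta)\Big)^2
\le\int f^2\bar\pi\;\int\frac{(\pi_\xi-\pi_\zeta)^2}{\bar\pi}
\le L_B\,J(\xi,\zeta).
$$

Maximizing over $u$ gives (4). ∎

### A.2 Proof of Theorem 4.2

**Equilibria.** If $\kappa=0$, then $F$ is the constant $p(m_+-m_-)$. The trajectories are $\xi_0+tF$ for the flow and $\xi_0+t\alpha F$ for the update, which proves the critical case.

If $\kappa\ne0$, then $F(\xi)=-\kappa\,(m(\xi)-m^\star)$. The map $m$ is injective because (3) is positive for $\xi\ne\zeta$. Hence there is exactly one equilibrium $\xi^\star$ if $m^\star\in\mathcal M$, and none otherwise. The displacement claim is immediate from (5).

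**Distance to the equilibrium.** Suppose that $\kappa\ne0$ and $\xi^\star$ exists. Put $V(\xi)=\|\xi-\xi^\star\|^2$ and $J=J(\xi,\xi^\star)$. By (3), $\langle\xi-\xi^\star,F(\xi)\rangle=-\kappa J$. The flow and the update therefore satisfy, respectively,

$$
\dot V=-2\kappa J,
\qquad
V(\xi+\alpha F)-V(\xi)=-2\alpha\kappa J+\alpha^2\|F\|^2. \tag{7}
$$

Let $B\subset\mathcal H$ be a closed ball of positive radius centered at $\xi^\star$. For the update with $\kappa>0$, choose $B$ small enough that $\alpha\kappa L_B<2$. This is possible under (6), because continuity of moments gives $L_B\to\lambda^\star$ as $B$ shrinks. By (4), the increment in (7) is then at most $-\alpha\kappa(2-\alpha\kappa L_B)J$ on $B$. For $\kappa<0$, the increment is at least $2\alpha|\kappa|J$ for every $\alpha>0$.

Thus, in every case, there is a constant $C>0$ with the following property. While a trajectory is in $B$, the value of $V$ changes by at least $CJ$ per unit time or per step, downward if $\kappa>0$ and upward if $\kappa<0$.

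**Attraction and repulsion.** Let $\varepsilon>0$. On the compact shell $\{\xi\in B:V(\xi)\ge\varepsilon\}$, the function $J$ is continuous and positive by Lemma 4.1, so it is bounded away from zero. Since $V$ is bounded on $B$, *no trajectory stays in such a shell forever*.

If $\kappa>0$, then $V$ never increases along a trajectory starting in $B$, which gives stability. The trajectory can leave each shell only inward, so $V\to0$.

If $\kappa<0$ and $\xi_0\in B\setminus\{\xi^\star\}$, take $\varepsilon=V(\xi_0)$. Now $V$ never decreases, so the trajectory can leave the shell only by leaving $B$. As $\xi_0$ may be arbitrarily close to $\xi^\star$, the equilibrium is unstable. ∎

### A.3 Proof of Corollary 4.3

Both policies are regular minimal families in the stated coordinates. For the Gaussian, take $\xi=\mu$ and $T(a)=\Sigma^{-1}a$. For the categorical policy, take $\xi=z\in\mathbf 1^\perp\cong\mathbb R^{K-1}$ and $T(a)=e_a-\mathbf 1/K$. In each case $\mathcal H$ is the whole space. The field $F$ is affine in the first case and bounded in the second, so the flow exists for all time.

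Uniqueness and repulsion follow from Section A.2, whose argument for $\kappa<0$ does not use $p>0$. The Gaussian equilibrium exists because $m(\mu)=\Sigma^{-1}\mu$ is onto.

For escape, we adapt the single-sample amplification argument of Huo et al. (their Theorem 4.2) to the aggregate field. Since $\kappa<0$, applying (2) and (3) to the points $\xi+sF(\xi)$ and $\xi$ gives

$$
\langle F(\xi+sF(\xi))-F(\xi),\,F(\xi)\rangle\ge0\qquad(s>0). \tag{8}
$$

Taking $s=\alpha$ and using Cauchy–Schwarz shows that $\|F\|$ never decreases under the update. Dividing by $s$ and letting $s\downarrow0$ shows that $\frac{d}{dt}\|F\|^2\ge0$ along the flow.

Now $F=\nabla\Phi$, where $\Phi(\xi)=\langle p\,m_+-q\,m_-,\xi\rangle-\kappa\psi(\xi)$. Along the flow, $\dot\Phi=\|F\|^2$. Integrating (8) over $s\in[0,\alpha]$ shows that one update raises $\Phi$ by at least $\alpha\|F\|^2$. Hence $\Phi\to\infty$ whenever $F(\xi_0)\ne0$. Since $\Phi$ is bounded on bounded sets, $\|\xi\|\to\infty$.

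The Gaussian score $\Sigma^{-1}(a-\mu)$ therefore diverges in norm. For zero-sum logits, $\max_az_a-\min_az_a\ge\|z\|_\infty$, so $\min_a\pi_z(a)\le e^{-\|z\|_\infty}\to0$. Finally, the categorical score is $e_a-\pi_z$, and

$$
\|e_a-\pi_z\|^2=(1-\pi_z(a))^2+\sum_{j\ne a}\pi_z(j)^2\le2(1-\pi_z(a))^2\le2. \qquad ∎
$$

### A.4 Proof of Theorem 5.1

Each $D_i$ grows quadratically in $\mu$, so the continuous function $N$ vanishes at infinity and is bounded. Put $e=\mu-a_+$. Variation of constants in $\dot e=-p\Sigma^{-1}e+N$ gives

$$
\|e(t)\|\le \exp(-\gamma t)\,\|e(0)\|+\sup\|N\|\int_0^t\exp(-\gamma s)\,ds\le \exp(-\gamma t)\,\|e(0)\|+R^*.
$$

Since $F_\omega$ is locally Lipschitz, this proves both global existence and the ultimate bound.

Because $\nabla D_i=\Sigma^{-1}(\mu-a_i)$, we have $F_\omega=-\nabla U$ for the $C^1$ function

$$
U(\mu)=\frac p2\,e^\top\Sigma^{-1}e+\sum_iq_i\int_{D_i(\mu)}^\infty\omega_i(s)\,ds.
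$$

The integrals are finite and nonnegative, so $U\to\infty$ as $\|\mu\|\to\infty$. Thus $U$ attains a minimum, and $F_\omega$ vanishes there.

Finally, strict inequalities $D_i<\tau_i$ persist on a neighborhood, and there every weight equals one. ∎
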